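# On the Price of the Causal Mask in Next-Token-Prediction Pretraining

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization analyses of Next-Token-Prediction (NTP) often assume that attention logits are bounded by a number $C$. We ask what the causal mask costs under this assumption, and show that it multiplies $C$ by the depth. A product of $L$ masked attention matrices has spectral norm at most $(1+e^C)^L$, while a product of unmasked ones has norm at most $\cosh C$. Both constants are exact. The separation persists in complete transformers and determines their worst-case generalization. Consider $\varphi$-mixing sequences of $m$ tokens, logits bounded by $\gamma\ln m$, fixed depth, and subpolynomial width and weights. Up to a factor $m^{o(1)}$, a sequence is worth $\max\{1,m^{1-2L\gamma}\}$ independent samples with the mask and $\max\{1,m^{1-2\gamma}\}$ without it. For masks with $b$ blocks, $L$ is replaced by $\min\{b,L\}$. In contrast, the threshold for outperforming a bigram predictor is $\gamma=1/2$ for all these masks. Between $1/(2L)$ and $1/2$, a decoder can thus lose the statistical benefit of long sequences while gaining nothing from their context.

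## 1. Introduction

Most large language models are decoder-only models (DOMs) pre-trained by NTP. Their causal mask lets one forward pass produce all $m$ predictions for a sequence. The mask is not needed to define the task, since an unmasked transformer can be rerun on each prefix (Ewer et al., 2024). Both models then read the same tokens and have the same parameters.

Li et al. (2025) brought the mask into the generalization analysis of NTP. They assume $\varphi$-mixing tokens and logits bounded by $C$. They bound the Frobenius norm of an attention matrix by $e^C$ without the mask and by about $e^C\sqrt{\ln m}$ with it. The difference enters their final bound only inside a logarithm, so the mask appears almost free. These estimates treat one layer at a time and come without lower bounds, which leaves a question:

*"At a given logit bound, how much stability and generalization does a deep transformer lose because of its mask?"*

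We determine the loss. An unmasked layer can spread a few tokens over the whole sequence, but later layers can only average the result. Under the mask, a prefix is shielded from everything after it. One layer can spread $k$ tokens over a prefix of length $e^{2C}k$, the next can spread that prefix over length $e^{4C}k$, and so on. We prove that nothing substantially worse can happen, even with data-dependent attention and dependent tokens. The contributions are as follows.

- *Exact norms of attention products.* We prove a sharp Hardy inequality for masked softmax and compute the worst-case norm at every depth (Section 4.1).

- *Stability and generalization for every block mask.* With layerwise logit bounds $C_l$, the governing exponent is $\sum_l C_l$ under the causal mask and $\max_l C_l$ without a mask. With $b$ blocks, it is the sum of the $b$ largest $C_l$ (Sections 4.2 and 4.3).

- *Matching lower bounds and two thresholds.* The exponent is attained on i.i.d. tokens with cross-entropy loss. Token-level generalization ends at $C=\ln m/(2L)$, whereas the context becomes useful only at $C=\ln m/2$ (Section 5).

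## 2. Related Work

**Masked attention.** Castin et al. (2024) bound the Lipschitz constant of one attention layer, masked or not. Their bounds are of order $\sqrt m$, or independent of $m$ and exponential in the logit bound. Barbero et al. (2024) and Wu et al. (2025) show that stacked causal layers favor early tokens. Li & Yao (2026) identify a Hardy-type structure in causal attention under an isotropic score model. Duerinckx et al. (2026) prove a mean-field limit for causal attention dynamics. Chen et al. (2025) identify $\ln m$ as a critical logit scale for token collapse. We are not aware of an earlier result giving the constants or the depth-dependent threshold obtained here.

At $C=0$, our one-layer inequality is Hardy's (Hardy et al., 1952). For $C>0$ it concerns expectiles and belongs to the theory of Hardy constants of quasideviation means. Páles & Pasteczka (2024) treat generators that are concave near 1, whereas ours has a convex kink there.

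**Generalization theory for NTP.** Edelman et al. (2022) and Furuya et al. (2026) count independent sequences. Lotfi et al. (2024) count tokens, for a risk conditioned on the observed contexts. Yüksel & Flammarion (2025) and Kavian et al. (2026) study Markovian data. We use the setting of Li et al. (2025), in which the model reads the whole prefix and the risk is taken over fresh sequences.

*Table 1.* Frobenius-norm Lipschitz bounds for $L$ layers with logit bound $C$. Factors polynomial in the width and weight norms at fixed $L$ are omitted.

| Ref. | No mask | Causal mask |
|---|---|---|
| Li et al. (2025), iterated | not stated | $(me^C)^L$ |
| Castin et al. (2024), iterated | $\min\{\sqrt m,e^{O(C)}\}^L$ | $\min\{\sqrt m,e^{O(C)}\}^L$ |
| This paper, upper and lower | $\min\{\sqrt m,e^{C}\}$ | $\min\{\sqrt m,e^{LC}\}$ |

**Notation.** We write $[n]=\{1,\dots,n\}$ and $u_+=\max\{u,0\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Hidden states are row vectors. The symbol $\lesssim$ hides a universal constant.

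## 3. Preliminaries

### 3.1. Problem Setting

Let $\mathcal T$ be a vocabulary of size $n_v$. A sequence $X=(x_1,\dots,x_{m+1})$ consists of a fixed begin token $x_1$ followed by $m$ random tokens. The dataset $D$ contains $N$ independent sequences, whose laws may differ.

**Next-Token-Prediction.** A model $f$ has a representation learner, which maps $x_1,\dots,x_n$ to $\mathbf h_n\in\mathbb R^d$, and a token predictor with scores $\mathbf h_nW^P\in\mathbb R^{n_v}$. Its risks are

$$
\hat{\mathcal L}_X(f)=\frac1m\sum_{n=1}^m\ell(\mathbf h_nW^P,x_{n+1}),\qquad
\hat{\mathcal L}_D=\frac1N\sum_{X\in D}\hat{\mathcal L}_X,\qquad
\mathcal L=\mathbb E\hat{\mathcal L}_D .
$$

For a class $\mathcal F$ with empirical risk minimizer (ERM) $\hat f$, put

$$
\operatorname{gap}(\mathcal F)=\sup_{f\in\mathcal F}|\hat{\mathcal L}_D(f)-\mathcal L(f)|,\qquad
\mathcal E(\mathcal F)=\mathcal L(\hat f)-\inf_{f\in\mathcal F}\mathcal L(f).
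$$

Then $\mathcal E(\mathcal F)\le2\operatorname{gap}(\mathcal F)$.

### 3.2. Decoder-only Models and Other Masks

**Masks.** A *block mask* partitions $[m]$ into consecutive intervals. In a run on $x_1,\dots,x_n$, row $j$ sees the keys $1,\dots,\nu(j)$, where $\nu(j)$ is the smaller of $n$ and the right end of the block containing $j$. Thus $\nu(j)\ge j$ and $\nu(n)=n$. One block means no mask, and $m$ blocks give the causal mask.

**Embedding.** The initial state $z_j^0$ is the sum of a token embedding and a position embedding. Both are arbitrary but fixed.

**Transformer block.** Omitting layer indices, a block $\mathrm{TF}$ with $H$ heads computes

$$
S^h_{ji}=\frac{\langle z_jW_Q^h,z_iW_K^h\rangle}{\sqrt{d_k}},\qquad
a^h_j=\frac{\sum_{i\le\nu(j)}e^{S^h_{ji}}z_i}{\sum_{i\le\nu(j)}e^{S^h_{ji}}},\tag{1}
$$

$$
y_j=\Pi\Big(z_j+\sum_{h}a_j^hW_V^hW_O^h\Big),\qquad
\mathrm{TF}(Z)_j=\Pi\big(y_j+\mathrm{ReLU}(y_jW_1)W_2\big).\tag{2}
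$$

Here $\Pi$ is the normalization, $d_k=d/H$, and the feed-forward width is $4d$. We define $\mathbf h_n$ as the last row after $L$ blocks in the run of length $n$. Under the causal mask all runs agree on common rows, and this is the usual DOM. The number of trainable parameters is $\Theta$.

## 4. Main Results

**Definition 4.1.** The mixing coefficient $\varphi(k)$ is the supremum of $|\mathbb P(F\mid E)-\mathbb P(F)|$ over all $i$, all $E\in\sigma(x_1,\dots,x_i)$ of positive probability, and all $F\in\sigma(x_{i+k},\dots,x_{m+1})$.

**Assumption 4.2.** Each sequence satisfies $2+\sum_{k\ge1}\sqrt{2\varphi(k)}\le\Phi$.

Exponential mixing, $\varphi(k)\le\varphi_0e^{-\varphi_1k^r}$, gives a $\Phi$ independent of $m$. Stationarity is not needed.

**Assumption 4.3.** There are $R,B,G_\pi\ge1$ and $C_1,\dots,C_L\ge0$ such that:

- $\Pi$ is $G_\pi$-Lipschitz, and its outputs and all embedded rows have norm at most $R$;
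- every trainable matrix has Frobenius norm at most $B$;
- the logits of layer $l$ lie in $[-C_l,C_l]$;
- on $\|u\|\le BR$, the loss $\ell(u,x)$ lies in $[0,B_\ell]$ and is $G_\ell$-Lipschitz in $u$.

These conditions follow Li et al. (2025). Layer normalization has $R=\sqrt d$. Cross-entropy has $G_\ell=\sqrt2$ and $B_\ell=\ln n_v+2BR$.

In the upper bounds we clip the logits in (1) to $[-C_l,C_l]$. This does not change a model satisfying the assumption, and it enforces the logit bound on all other inputs and weights. Our lower bounds never activate the clipping.

**Definition 4.4.** A matrix $A$ is *$C$-admissible* for a mask if row $j$ is a probability vector supported on $[\nu(j)]$, with $A_{ji}\le e^{2C}A_{ji'}$ for all $i,i'\le\nu(j)$. The *amplification factor* for $b$ blocks is

$$
\Gamma_b=\max_{I\subseteq[L],\ |I|\le b}\ \prod_{l\in I}(1+e^{C_l}).
$$

Admissible matrices are exactly the masked softmax matrices with logits in $[-C,C]$. They form a convex set, and their entries satisfy $A_{ji}\le e^{2C}/\nu(j)$.

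### 4.1. Norms of Attention Products

**Theorem 4.5.** *Let $A_l$ be $C_l$-admissible for $l\in[L]$. The suprema below are over all lengths and all such matrices.*

1. *With the causal mask, $\ \sup\|A_L\cdots A_1\|=\prod_{l=1}^L(1+e^{C_l})$.*
2. *Without a mask, $\ \sup\|A_L\cdots A_1\|=\cosh C_1$.*
3. *With at most $b$ blocks, $\ \|(I+A_L)\cdots(I+A_1)\|\le3^L\,\Gamma_b$.*

*Remark* 4.6. For one layer, the constants in parts 1 and 2 differ by a factor below 3. A layer-by-layer analysis therefore sees almost no difference between the two models. The separation appears under composition.

### 4.2. Stability of Transformer Models

For the rest of Section 4, Assumptions 4.2 and 4.3 hold and the mask has at most $b$ blocks. Put

$$
\lambda=8G_\pi^2HB^6R^2,\qquad\Lambda=(4\lambda)^L,\qquad J=4m^2LHdn_v .
$$

Neither $\lambda$ nor $\Lambda$ involves $m$ or the $C_l$. The next lemma reduces a nonlinear block to an admissible matrix.

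**Lemma 4.7.** *Let $Z,Z'$ have rows of norm at most $R$, and put $e_j=\|z_j-z_j'\|$. For block $l$ there is a $C_l$-admissible $A$ such that, for all $j$,*

$$
\|\mathrm{TF}(Z)_j-\mathrm{TF}(Z')_j\|\le\lambda\big(e_j+(Ae)_j\big).
$$

**Theorem 4.8.** *On inputs with rows of norm at most $R$, the map $Z^0\mapsto Z^L$ is $\Lambda\min\{\Gamma_b,\sqrt m\}$-Lipschitz in the Frobenius norm.*

The same factor controls random fluctuations.

**Theorem 4.9.** *Fix the weights and the law of a sequence. There are deterministic maps $\bar{\mathbf h}_n:\mathcal T\to\mathbb R^d$, with values of norm at most $R$, such that with probability at least $1-\delta$,*

$$
\|\mathbf h_n-\bar{\mathbf h}_n(x_n)\|\le\Lambda\,\Gamma_b\,\Phi\sqrt{\frac{d\ln(J/\delta)}{n}}\qquad\text{for all }n\in[m].
$$

### 4.3. Generalization Bounds

**Theorem 4.10.** *Put*

$$
v=\min\Big\{B_\ell,\ \frac{\Phi\big(B_\ell+G_\ell B\Lambda\Gamma_b\sqrt{d\ln J}\big)}{\sqrt m}\Big\},\qquad
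\tau=\ln\Big(e+\frac{6G_\ell B^2R\Lambda\sqrt{Nm}}{B_\ell}\Big).
$$

*For any class $\mathcal F$ of models with the given architecture that satisfy Assumption 4.3, with probability at least $1-\delta$,*

$$
\mathcal E(\mathcal F)\le2\operatorname{gap}(\mathcal F)\lesssim v\sqrt{\frac{\Theta\tau+\ln(2/\delta)}{N}} .
$$

*Remark* 4.11. For fixed constants the rate is $\sqrt{\Theta/(Nm)}$ up to logarithms. It has none of the additive $N^{-1/2}$, $m^{-1/2}$ and discrepancy terms in Theorem 4.22 of Li et al. (2025). In exchange, $\Lambda\Gamma_b$ appears outside the logarithm. Section 5 shows that this is unavoidable for $\Gamma_b$.

We next ask when the context is useful. For a single law, define the best position-dependent bigram risk

$$
\mathcal L^{\rm bi}=\frac1m\sum_{n=1}^m\inf_u\mathbb E\,\ell(u(x_n),x_{n+1}),
$$

where $u$ maps tokens to scores of norm at most $BR$.

**Theorem 4.12.** *Let $C_{\max}=\max_lC_l$. For every model $f$ and every integer $s\ge1$,*

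$$
\mathcal L(f)\ge\mathcal L^{\rm bi}-B_\ell\varphi(s)-\frac sm\Big(2B_\ell+4G_\ell BR\Lambda e^{2C_{\max}}\ln m\Big).
$$

Only the largest logit bound appears here, even under the causal mask. The mask amplifies early tokens, and mixing makes those tokens uninformative about the next one.

## 5. Lower Bounds

We test the upper bounds by explicit constructions. Fix $\xi\in(0,1)$ and take

$$
\Pi(z)=\frac{z}{\sqrt{\xi^2+\|z\|^2/d}},
$$

with or without prior subtraction of the mean. Then $R=\sqrt d$ and $G_\pi=1/\xi$. The loss is cross-entropy.

**Theorem 5.1.** *There are $c,K>0$, depending only on $L$ and $\xi$, with the following property. Let $m\ge4$, $N\ge1$, $b\in[m]$ and $C_1,\dots,C_L\ge0$, and put $\Gamma_*=\min\{\Gamma_b,\sqrt m\}$. There are a mask with at most $b$ blocks (the causal mask if $b=m$), embeddings, and a representation learner with*

$$
n_v=3,\qquad H=1,\qquad d=2L+4,\qquad B=K\sqrt{\ln\Gamma_*},
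$$

*that satisfy Assumption 4.3 and the following two statements.*

1. *The map $Z^0\mapsto Z^L$ has Lipschitz constant at least $c\,\Gamma_*/\sqrt{\ln\Gamma_*}$, already on embedded token sequences.*
2. *There are two token predictors, giving a class $\mathcal F$ of two models, and a law with i.i.d. tokens such that*

$$
\mathbb P\Big(\mathcal E(\mathcal F)\ge\frac{c\,\Gamma_*}{\sqrt{Nm\ln\Gamma_*}}\Big)\ge c .
$$

*Remark* 5.2. Lemma B.5 of Li et al. (2025) asserts that the Rademacher complexity with one sign per sequence is at most three times the one with one sign per token. For our two-model class, the second is $O((Nm)^{-1/2})$ by the finite-class bound. The expectation of the first is at least $\mathbb E\mathcal E/2$ by symmetrization. Hence no universal constant suffices, even for DOMs on i.i.d. tokens. The products of signs used in the proof of that lemma are not jointly independent.

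**Proposition 5.3.** *Let $C_l=\gamma\ln m$ with $\gamma>1/2$. There is a stationary, exponentially mixing token process such that, for all large $m$ and every block mask, some model with $d$ and $B$ polylogarithmic in $m$ satisfies Assumption 4.3 and has $\mathcal L(f)\le\mathcal L^{\rm bi}-0.1$.*

**Corollary 5.4.** *Fix $L$ and $\gamma>0$, let $C_l=\gamma\ln m$, and put $q=\min\{b,L\}$. Suppose that mixing is exponential with fixed constants, $N\le m^{O(1)}$, and $d,H,n_v,B$ are $m^{o(1)}$. In the worst case over model classes, laws and masks with at most $b$ blocks, both $\mathbb E\operatorname{gap}$ and $\mathbb E\mathcal E$ have order*

$$
N^{-1/2}\,m^{-(1/2-q\gamma)_++o(1)} .
$$

*For $\gamma<1/2$, no model improves on $\mathcal L^{\rm bi}$ by more than $m^{2\gamma-1+o(1)}$. For $\gamma>1/2$, a constant improvement is possible.*

*Proof.* Here $\Gamma_b=m^{q\gamma+o(1)}$, while $\Lambda,\Theta,B_\ell,\tau$ are $m^{o(1)}$. The first claim follows from Theorem 4.10, integrated over $\delta$, and Theorem 5.1. For the rest, use Theorem 4.12 with $s=\lceil(\ln m)^{2/r}\rceil$, and Proposition 5.3. ∎

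*Table 2.* Worst-case number of independent samples that one sequence is worth, up to $m^{o(1)}$.

| Logit scale | Causal mask | No mask | Constant gain over bigrams |
|---|---|---|---|
| $\gamma<1/(2L)$ | $m^{1-2L\gamma}$ | $m^{1-2\gamma}$ | impossible |
| $1/(2L)\le\gamma<1/2$ | $1$ | $m^{1-2\gamma}$ | impossible |
| $\gamma>1/2$ | $1$ | $1$ | possible |

## 6. Conclusion

The causal mask replaces the largest logit bound of a transformer by the sum of its logit bounds. For attention products this holds with exact constants. For the stability and worst-case generalization of complete models it holds with exact exponents. Apart from the boundary $\gamma=1/2$, no logit scale in this setting allows both a polynomial worst-case gain from sequence length and a constant gain over bigrams.

## 7. Future Work

We have not shown that the dependence on $\Theta$ or $\Lambda$ is sharp, and $\Lambda$ is too large for numerical use at practical depths. The lower bound on the gap passes to every larger class. The lower bound on excess risk concerns a misspecified subclass, and ERM over the full weight ball may do better. Finally, sliding windows and unbounded recency biases fall outside our assumptions, and they may reconcile the two gains.

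# Appendix

## Summary & Technical Route

Sampling noise at position $j$ has size proportional to $j^{-1/2}$. This is also the extremal profile in our Hardy inequality, so each causal layer can multiply it by $1+e^C$ and by no more. Appendix A proves the matrix inequalities, and Appendix B transfers them to transformer blocks. Appendix C controls the noise. Appendix D derives the risk bounds, and Appendix E gives the constructions.

## A. Proof of Theorem 4.5

**Lemma A.1.** *If $A$ is $C$-admissible for a block mask, then*

$$
\text{(a)}\quad\|A\|\le1+e^C,\qquad\qquad\text{(b)}\quad\sum_iA_{ji}\,i^{-1/2}\le\frac{1+e^C}{\sqrt{\nu(j)}} .
$$

*Proof.* Put $\kappa=e^{2C}$, $\rho=1+\sqrt\kappa$ and $\psi(u)=u+(\kappa-1)u_+$. Each row of $A$ is proportional to weights $w_i\in[1,\kappa]$, and $w_iu\le\psi(u)$ for all real $u$.

(a) We integrate a weak-type estimate, as in the proof of Doob's maximal inequality. It suffices to bound $y=Af$ for $f\ge0$. Let $f^*,y^*$ be the decreasing rearrangements, and for $t>0$ let $k(t)=\#\{j:y_j>t\}$.

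If $k(t)\ge1$, some $j\ge k(t)$ has $y_j>t$, and so $\sum_{i\le\nu(j)}\psi(f_i-t)>0$. Since $\psi$ is increasing and $\nu(j)\ge k(t)$, the average of $\psi(f_i-t)$ over the $k(t)$ largest entries of $f$ is also positive. Therefore

$$
t\,k(t)\le\sum_{i\le k(t)}f_i^*+(\kappa-1)\sum_i(f_i-t)_+ .
$$

This also holds when $k(t)=0$. Integrating over $t>0$ gives

$$
\tfrac12\|y\|^2\le\langle f^*,y^*\rangle+\tfrac12(\kappa-1)\|f\|^2 .
$$

By Cauchy–Schwarz, $(\|y\|-\|f\|)^2\le\kappa\|f\|^2$.

(b) Write $\nu=\nu(j)$ and $t=\rho/\sqrt\nu$. Then

$$
\sum_{i\le\nu}w_i(i^{-1/2}-t)\le\int_0^\nu\psi(u^{-1/2}-t)\,du=2\sqrt\nu-\nu t+\frac{\kappa-1}{t}=0,
$$

because $(\kappa-1)/\rho=\rho-2$. ∎

**Part 1.** The upper bound follows from Lemma A.1(a). For the lower bound, give key $i$ in row $j$ the logit $+C$ if $i\le j/\rho^2$, and $-C$ otherwise. For $f_i=i^{-1/2}$, Riemann sums give

$$
\sqrt j\,(Af)_j\longrightarrow\frac{2+2(\kappa-1)/\rho}{1+(\kappa-1)/\rho^2}=\rho .
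$$

Since $A_{ji}\le\kappa/j$, a sequence that is $o(i^{-1/2})$ is mapped to one that is $o(j^{-1/2})$. Using this pattern in each layer, we get

$$
\frac{(A_L\cdots A_1f)_j}{f_j}\longrightarrow\prod_l(1+e^{C_l}).
$$

The matrices are lower triangular and $\sum_jf_j^2=\infty$. Hence the ratio of the norms of the first $m$ coordinates has the same limit.

**Part 2.** Let $\kappa=e^{2C_1}$, and let $w_i\in[1,\kappa]$ have mean $\bar w$. Averaging $(w_i-1)(\kappa-w_i)\ge0$ gives Kantorovich's inequality

$$
\frac{m^{-1}\sum_iw_i^2}{\bar w^2}\le\frac{(1+\kappa)\bar w-\kappa}{\bar w^2}\le\frac{(1+\kappa)^2}{4\kappa}=\cosh^2C_1 .
$$

So each row of $A_1$ has norm at most $m^{-1/2}\cosh C_1$. Rows of $A_L\cdots A_1$ are convex combinations of these rows, so even its Frobenius norm is at most $\cosh C_1$.

For sharpness, make all rows of $A_1$ equal, with weight $\kappa$ on $\lfloor m/(1+\kappa)\rfloor$ keys and weight 1 elsewhere. The product then equals $A_1$, whose norm tends to $\cosh C_1$.

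**Part 3.** Split $A_l=D_l+U_l$ into its block-diagonal and strictly block-lower parts. Expand the product into $3^L$ words and delete identity factors. A word with $b$ or more factors $U$ vanishes. Every other nonempty word splits into at most $b$ groups of the form $D\cdots D\,V_l$, with $V_l\in\{D_l,U_l\}$ and distinct indices $l$.

Each group is entrywise at most $D'A_l$ for some block-diagonal stochastic matrix $D'$. Rows in one block have the same support, so $D'A_l$ is $C_l$-admissible. By Lemma A.1(a), each group has norm at most $1+e^{C_l}$. Each word therefore has norm at most $\Gamma_b$. ∎

## B. Stability of Transformer Models

**Proof of Lemma 4.7.** Move from $Z$ to $Z'$ along the segment, on which rows have norm at most $R$. For each head, the clipped logits satisfy $|\dot S_{ji}|\le B^2R(e_j+e_i)$ almost everywhere. With $A$ the current attention matrix,

$$
\dot a_j=\sum_iA_{ji}\dot z_i+\sum_iA_{ji}\dot S_{ji}(z_i-a_j),\qquad\text{so}\qquad
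\|\dot a_j\|\le3B^2R^2\big(e_j+(Ae)_j\big).
$$

Changing $z_j$ and the $a_j^h$ changes the output of (2) by at most

$$
G_\pi^2(1+B^2)\Big(\|\Delta z_j\|+B^2\sum_h\|\Delta a^h_j\|\Big).\tag{3}
$$

Average the attention matrices over the heads and the segment. The average is admissible by convexity, and $G_\pi^2(1+B^2)(1+3HB^4R^2)\le\lambda$. ∎

**Proof of Theorem 4.8.** By Lemma 4.7, the vectors of row distances satisfy, entrywise,

$$
e^L\le\lambda^L(I+A_L)\cdots(I+A_1)e^0 .
$$

The matrix product has norm at most $3^L\Gamma_b$ by Theorem 4.5. It is also $2^L$ times a stochastic matrix, so its norm is at most $2^L\sqrt m$. ∎

**Lemma B.1.** *If each trainable matrix moves by at most $\epsilon$ within its Frobenius ball, every score vector moves by at most $3BR\Lambda\epsilon$.*

*Proof.* Fix the input of a block. Its logits move by at most $2BR^2\epsilon$, so each $a_j^h$ moves by at most $4BR^3\epsilon$. Then $y_j$ moves by at most $6G_\pi HB^3R^3\epsilon$, and the output by at most $14G_\pi^2HB^5R^3\epsilon\le2\lambda R\epsilon$.

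With Lemma 4.7, the largest row error obeys $\Delta_l\le2\lambda\Delta_{l-1}+2\lambda R\epsilon$ and $\Delta_0=0$. Hence $\Delta_L\le2R\Lambda\epsilon$. The scores move by at most $B\Delta_L+R\epsilon$. ∎

## C. Proof of Theorem 4.9

A bounded-differences inequality would lose a factor $e^{2C}$ where only $e^C$ is allowed. We need the following variance-sensitive bound. It is a variant of an inequality of Samson (2000), and we prove it by the method of Marton (1996).

**Lemma C.1.** *Let $T=\sum_jf_j$, where $f_j\in[0,\kappa]$ depends only on $(x_{j-1},x_j)$, and $f_1$ only on $x_1$. Then for $u>0$,*

$$
\mathbb P\big(|\sqrt T-\sqrt{\mathbb ET}|>\Phi\sqrt\kappa\,u\big)\le2e^{-u^2}.
$$

*Proof.* Let $p,p'$ be distributions on $\mathcal T$, and let $U$ take values in $[a,a+r]$ with $a\ge0$. Then

$$
\big|\sqrt{\mathbb E_{p'}U}-\sqrt{\mathbb E_pU}\big|\le\sqrt r\,\big\|\sqrt{p'}-\sqrt p\big\|\le\sqrt{r\,\mathrm{KL}(p'\|p)} .\tag{4}
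$$

For $a=0$, the first inequality is the triangle inequality for the vectors $\sqrt{p'U}$ and $\sqrt{pU}$. The general case follows because $y\mapsto\sqrt{a+y^2}$ is 1-Lipschitz. The second inequality is the standard comparison of Hellinger distance with relative entropy.

Put $\omega_0=\omega_1=1$ and $\omega_k=\sqrt{2\varphi(k-1)}$ for $k\ge2$, so that $\sum_k\omega_k\le\Phi$. For $i\le j$, the variable $U_{ij}=\mathbb E[f_j\mid x_1,\dots,x_i]$ is nonnegative. By mixing, it ranges over an interval of length at most $\kappa\omega_{j-i}^2$.

Let $\mathbb Q\ll\mathbb P$. Let $K_i$ be the $\mathbb Q$-expected relative entropy between the conditional laws of $x_i$ given the past under $\mathbb Q$ and $\mathbb P$. By the chain rule, $\sum_iK_i=\mathrm{KL}(\mathbb Q\|\mathbb P)$. Apply (4) given the past, and then the triangle inequality in $L_2(\mathbb Q)$:

$$
\big|\sqrt{\mathbb E_{\mathbb Q}U_{ij}}-\sqrt{\mathbb E_{\mathbb Q}U_{i-1,j}}\big|\le\sqrt\kappa\,\omega_{j-i}\sqrt{K_i}.
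$$

Telescope over $i\le j$, take the Euclidean norm over $j$, and use Young's convolution inequality:

$$
\big|\sqrt{\mathbb E_{\mathbb Q}T}-\sqrt{\mathbb ET}\big|
\le\Big(\sum_j\big(\sqrt{\mathbb E_{\mathbb Q}f_j}-\sqrt{\mathbb Ef_j}\big)^2\Big)^{1/2}
\le\Phi\sqrt{\kappa\,\mathrm{KL}(\mathbb Q\|\mathbb P)} .
$$

Take $\mathbb Q=\mathbb P(\cdot\mid E)$, where $E$ is either tail event and has positive probability. Then $\mathrm{KL}(\mathbb Q\|\mathbb P)=\ln(1/\mathbb P(E))$, so $\mathbb P(E)\le e^{-u^2}$. ∎

**Lemma C.2.** *Let $w_i\in[1,\kappa]$ and $v_i\in[-R,R]$ be functions of $x_i$, for $i\le\nu$. With probability at least $1-4e^{-u^2}$,*

$$
\Big|\frac{\sum w_iv_i}{\sum w_i}-\frac{\sum\mathbb Ew_iv_i}{\sum\mathbb Ew_i}\Big|\le2\sqrt2\,R\,\Phi\,u\sqrt{\kappa/\nu}.
$$

*Proof.* Put $T_\pm=\sum_iw_i(1\pm v_i/R)/2$. Let $\vartheta,\bar\vartheta$ be the polar angles of $p=(\sqrt{T_+},\sqrt{T_-})$ and $\bar p=(\sqrt{\mathbb ET_+},\sqrt{\mathbb ET_-})$. The two ratios equal $R\cos2\vartheta$ and $R\cos2\bar\vartheta$. They differ by at most

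$$
2R|\sin(\vartheta-\bar\vartheta)|\le2R\|p-\bar p\|/\|\bar p\| .
$$

Now use $\|\bar p\|^2\ge\nu$ and apply Lemma C.1 to $T_+$ and $T_-$. ∎

**Step 1: The comparison model.** We use a mean-field coupling in the manner of Sznitman (1991). Fix a run length $n$, and let $\bar z_j^0(x)$ be the embedding of token $x$ at position $j$.

Suppose the maps $\bar z_i^{l-1}$ are defined. For a head $h$, a position $j$ and a token $x$, let $w_i$ be $e^{C_l}$ times the exponential of the clipped logit between the query $\bar z_j^{l-1}(x)$ and the key $\bar z_i^{l-1}(x_i)$. Then $w_i\in[1,e^{2C_l}]$ is a function of $x_i$ alone. Put

$$
\hat a^h_j(x)=\frac{\sum_{i\le\nu(j)}w_i\bar z_i^{l-1}(x_i)}{\sum_{i\le\nu(j)}w_i},\qquad
\bar a^h_j(x)=\frac{\sum_{i\le\nu(j)}\mathbb E\,w_i\bar z_i^{l-1}(x_i)}{\sum_{i\le\nu(j)}\mathbb Ew_i}.
$$

Define $\bar z_j^l(x)$ by applying (2) to $\bar z_j^{l-1}(x)$ and the $\bar a_j^h(x)$. Finally, set $\bar{\mathbf h}_n=\bar z_n^L$.

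**Step 2: New noise in each layer.** Apply Lemma C.2 for all $n,l,h,j,x$ and all $d$ coordinates. With probability at least $1-Je^{-u^2}$, simultaneously,

$$
\|\hat a_j^h(x)-\bar a_j^h(x)\|\le\frac{2\sqrt2\,Re^{C_l}Y}{\sqrt{\nu(j)}},\qquad Y:=\Phi u\sqrt d .
$$

Work on this event and put $e_j^l=\|z_j^l-\bar z_j^l(x_j)\|$, so that $e^0=0$. When block $l$ is applied to the rows $\bar z_i^{l-1}(x_i)$, its head averages are exactly $\hat a_j^h(x_j)$. Lemma 4.7 and (3) therefore give a $C_l$-admissible $A_l$ with

$$
e_j^l\le\lambda\Big(e_j^{l-1}+(A_le^{l-1})_j+\frac{e^{C_l}Y}{\sqrt{\nu(j)}}\Big).\tag{5}
$$

**Step 3: Propagation.** Let $\Gamma_{\beta,l}$ be the amplification factor for $\beta$ blocks and the first $l$ layers, with $\Gamma_{0,l}=\Gamma_{\beta,0}=1$. We claim that, for $j$ in the $\beta$-th block of the mask,

$$
e_j^l\le(4\lambda)^l\,\Gamma_{\beta,l}\,Y/\sqrt{\nu(j)} .
$$

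Assume this for $l-1$, and split $(A_le^{l-1})_j$ into two parts.

- Keys in the block of $j$ have the same $\nu$. They contribute at most $(4\lambda)^{l-1}\Gamma_{\beta,l-1}Y/\sqrt{\nu(j)}$.
- A key $i$ in an earlier block has $e_i^{l-1}\le(4\lambda)^{l-1}\Gamma_{\beta-1,l-1}Y/\sqrt i$. By Lemma A.1(b), these keys contribute at most $(4\lambda)^{l-1}(1+e^{C_l})\Gamma_{\beta-1,l-1}Y/\sqrt{\nu(j)}$.

Each of $\Gamma_{\beta,l-1}$, $(1+e^{C_l})\Gamma_{\beta-1,l-1}$ and $e^{C_l}$ is at most $\Gamma_{\beta,l}$. Adding the four terms in (5) proves the claim. The argument is pathwise, so it does not matter that $A_l$ depends on the data. Take $j=n$, $l=L$ and $u^2=\ln(J/\delta)$. ∎

## D. Proofs of the Risk Bounds

**Proof of Theorem 4.10.** Fix a model $f$, and let $\bar{\mathcal L}_X$ be its sequence loss with $\bar{\mathbf h}_n(x_n)$ in place of $\mathbf h_n$. Since $\sum_{n\le m}n^{-1/2}\le2\sqrt m$, Theorem 4.9 gives

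$$
\mathbb P\Big(|\hat{\mathcal L}_X-\bar{\mathcal L}_X|>2G_\ell B\Lambda\Gamma_b\Phi\,u\sqrt{d/m}\Big)\le Je^{-u^2}.
$$

Apply Lemma C.1 to $T=m\bar{\mathcal L}_X\in[0,mB_\ell]$ with $\kappa=B_\ell$. This gives

$$
\mathbb P\big(|\bar{\mathcal L}_X-\mathbb E\bar{\mathcal L}_X|>2B_\ell\Phi u/\sqrt m\big)\le2e^{-u^2}.
$$

These two bounds, centering, and $\hat{\mathcal L}_X\in[0,B_\ell]$ show that $\hat{\mathcal L}_X-\mathbb E\hat{\mathcal L}_X$ has sub-Gaussian norm $\lesssim v$. An average of $N$ independent centered variables with this property has sub-Gaussian norm $\lesssim v/\sqrt N$ (Vershynin, 2018, Section 2.6).

The product of the weight balls has a net of size at most $(1+2B/\epsilon)^\Theta$ that approximates each matrix within $\epsilon$. Take $\epsilon=B_\ell/(3G_\ell BR\Lambda\sqrt{Nm})$, so the net has at most $e^{\Theta\tau}$ points. Because of the clipping, the preceding estimates hold at every net point. A union bound gives the stated inequality on the net. By Lemma B.1, passing to all weights adds at most $2B_\ell/\sqrt{Nm}\le2v/\sqrt N$. ∎

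**Proof of Theorem 4.12.** We use an influence estimate of the kind introduced by Hahn (2020). Put $\kappa=e^{2C_{\max}}$ and fix $n>2s$. In the run of length $n$, replace the tokens at positions $I=\{i:n-s<i<n\}$ by a fixed token. Let $\Delta_l$ be the largest resulting change of a row outside $I$ at layer $l$.

A row that sees part of $I$ sees more than $n/2$ keys. An admissible matrix therefore puts mass at most $2s\kappa/n$ on $I$ in every row. Rows in $I$ change by at most $2R$. By Lemma 4.7,

$$
\Delta_l\le\lambda(2\Delta_{l-1}+4Rs\kappa/n),\qquad\Delta_0=0 .
$$

Hence $\Delta_L\le4R\Lambda s\kappa/n$, and the loss at position $n$ changes by at most $G_\ell B\Delta_L$.

The modified prediction depends only on $x_1,\dots,x_{n-s}$ and $x_n$. Given $x_1,\dots,x_{n-s}$, it is a bigram predictor. The conditional law of $(x_n,x_{n+1})$ is within total variation $\varphi(s)$ of the unconditional law. So the expected modified loss is at least the bigram optimum at $n$ minus $B_\ell\varphi(s)$.

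Each position $n\le2s$ improves on the bigram optimum by at most $B_\ell$. Average over $n$, using $\sum_{2s<n\le m}1/n\le\ln m$. ∎

## E. Proofs of the Lower Bounds

### E.1. Proof of Theorem 5.1

The constants $c,K$ depend only on $L,\xi$ and may change between lines. The vocabulary is $\{0,+1,-1\}$, with begin token $0$.

**Step 1: Scales.** Let $q=\min\{b,L\}$, and let $l_1<\dots<l_q$ be layers with the largest $C_l$. Define

$$
\kappa_s=\min\Big\{\lfloor e^{2C_{l_s}}\rfloor,\Big\lfloor\frac{m}{4\kappa_1\cdots\kappa_{s-1}}\Big\rfloor\Big\},\qquad
P=\prod_{s=1}^q\kappa_s,\qquad k_0=\Big\lfloor\frac m{2P}\Big\rfloor,\qquad k_s=\kappa_sk_{s-1}.
$$

Then $1\le P\le m/4$, $k_0\ge2$ and $m/4\le k_q\le m/2$. If the second entry of the minimum is ever selected, then $P\ge m/8$. Otherwise $P\ge2^{-q}\prod_se^{2C_{l_s}}$. In both cases $c\Gamma_*^2\le P\le\Gamma_*^2$.

Take any block mask whose block ends include $k_1,\dots,k_{q-1}$. The causal mask qualifies, and so does a mask with at most $q$ blocks.

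**Step 2: Ideal attention.** In any run, let $\bar A_s$ be the attention matrix that weights visible keys $i\le k_{s-1}$ by $\kappa_s$ and other visible keys by 1.

A row that sees $\nu\in[2,4k_s]$ keys puts mass at least $1/10$ on $\{2,\dots,k_{s-1}\}$. Indeed, the mass is at least $1/2$ if $\nu\le k_{s-1}$, and at least $(k_s/2)/(k_s+\nu)$ otherwise. This applies to all rows $j\ge2$ when $s=q$, and to rows $2\le j\le k_s$ when $s<q$. Hence

$$
\sum_{i=2}^{k_0}(\bar A_q\cdots\bar A_1)_{ji}\ge10^{-q}\qquad(j\ge2),\tag{6}
$$

where entries beyond the run length are zero.

Let $\alpha_i$ be the average over $n\in[m]$ of the $(n,i)$ entry of this product in the run of length $n$. Put $\sigma^2=\sum_{i\ge2}\alpha_i^2$. By (6) and Cauchy–Schwarz,

$$
\sum_{i=2}^{k_0}\alpha_i\ge c,\qquad c\sqrt{P/m}\le\sigma\le1 .\tag{7}
$$

**Step 3: The network.** Choose orthonormal vectors $u_0,u_1,u_2,v_1,\dots,v_q,w_1,\dots,w_q$ orthogonal to the all-ones vector. All states will lie in their span, so mean subtraction has no effect. Let $p_s(j)=1$ for $j\le k_{s-1}$ and $p_s(j)=-1$ otherwise. Embed

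$$
z_j^0=r\Big((1-x_j^2)u_0+x_ju_1+u_2+\sum_sp_s(j)v_s\Big),\qquad r^2=\frac{d(1-\xi^2)}{q+2}.
$$

Then $\|z_j^0\|^2/d=1-\xi^2$, so $\Pi$ fixes $z_j^0$. In layer $l_s$ use the logits

$$
S_{ji}=\frac{\ln\kappa_s}{2r^2}\langle z_j,u_2\rangle\langle z_i,v_s\rangle .
$$

For a gain $\epsilon\in(0,1)$, let $W_VW_O$ act as $z\mapsto(\epsilon/r)\langle z,u_1\rangle w_1$ when $s=1$, and as $z\mapsto\langle z,w_{s-1}\rangle w_s$ when $s\ge2$. All other block weights are zero. These maps can be realized by matrices of rank at most one and norm at most $K\sqrt{1+\ln P}$.

Each active layer writes a number of size at most $\epsilon$ into a previously empty coordinate. This raises $\|z\|^2/d$ by at most $\epsilon^2/d$. Normalization maps a value $t\ge1-\xi^2$ of $\|z\|^2/d$ into $[1-\xi^2,t]$. By induction, $\|z\|^2/d$ stays in $[1-\xi^2,1-\xi^2+\epsilon^2]$, and each of the $2L$ normalizations multiplies a row by a factor in $[e^{-\epsilon^2/2},1]$.

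It follows that $|S_{ji}|\le\frac12\ln\kappa_s\le C_{l_s}$. Also, $S_{ji}$ is within $L\epsilon^2\ln\kappa_s$ of $\frac12p_s(i)\ln\kappa_s$. So the attention entries agree with those of $\bar A_s$ up to factors $e^{\pm2L\epsilon^2\ln\kappa_s}$. Layer $l_1$ is exact and writes $\epsilon\bar A_1x$.

Multiply these factors along each path through the layers. The output coordinate $o_j=\langle z_j^L,w_q\rangle$ satisfies

$$
o_j=\epsilon\sum_i(\bar A_q\cdots\bar A_2)_{ji}(1+\eta_{ji})(\bar A_1x)_i,\qquad|\eta_{ji}|\le\eta:=K\epsilon^2(1+\ln P),\tag{8}
$$

provided $\eta\le1$. Take $\epsilon=c_0/\sqrt{1+\ln P}$. By choosing $c_0$ small, we can make $\eta$ smaller than any prescribed constant.

**Step 4: The Lipschitz constant.** Compare the input $(0,-1,\dots,-1)$ of length $m$ with the input that has $+1$ at positions $2,\dots,k_0$ instead. Their embeddings are at distance at most $2r\sqrt{k_0}$. By (6) and (8), each $o_j$ with $j\ge2$ changes by at least $2\epsilon(10^{-q}-\eta)\ge c\epsilon$. The ratio of output to input distance is at least $c\epsilon\sqrt{m/k_0}\ge c\epsilon\sqrt P$. This proves part 1.

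**Step 5: Two token predictors.** Let $f_\pm$ give the begin token the score $\pm o_n$ and both other tokens the score 0. Let $x_2,\dots,x_{m+1}$ be i.i.d. signs with mean $\mu\in[0,\sigma/2]$. The loss difference at position $n$ is

$$
\ln(2+e^{o_n})-\ln(2+e^{-o_n})=\tfrac23o_n\big(1+O(\epsilon^2)\big).
$$

Put $V=\frac3{2\epsilon}\big(\hat{\mathcal L}_X(f_+)-\hat{\mathcal L}_X(f_-)\big)$. By (8),

$$
V=\sum_{i\ge2}\alpha_ix_i+\mathrm{Err},\qquad
|\mathrm{Err}|\le\frac{K\eta}m\sum_{n=1}^m\big(\bar A_q\cdots\bar A_2\,|\bar A_1x|\big)_n,
$$

where the $n$-th term uses the run of length $n$.

Row $i$ of $\bar A_1$ has norm at most $\sqrt{\kappa_1/i}$. Independence therefore gives $\|(\bar A_1x)_i\|_{L_4}\le\mu+K\sqrt{\kappa_1/i}$. By Minkowski's inequality, Lemma A.1(b) and (7),

$$
\|\mathrm{Err}\|_{L_4}\le K\eta\big(\mu+\sqrt{P/m}\big)\le K\eta\sigma .
$$

The main term has variance $(1-\mu^2)\sigma^2\ge\frac34\sigma^2$. For small $\eta$ we obtain, uniformly in $\mu$,

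$$
\|V-\mathbb EV\|_{L_2}\ge\sigma/2,\qquad\|V-\mathbb EV\|_{L_4}\le K\sigma .
$$

By (7), we also have $\mathbb EV\ge c_1\sigma$ at $\mu=\sigma/2$, for a constant $c_1>0$.

**Step 6: ERM selects the worse model.** Let $V_1,\dots,V_N$ be the values of $V$ on the training sequences, and put

$$
G=\frac1{\sigma\sqrt N}\sum_{k=1}^N(V_k-\mathbb EV).
$$

Then $\mathbb EG=0$, $\mathbb EG^2\ge1/4$ and $\mathbb EG^4\le K$. Hölder's inequality gives $\mathbb E(-G)_+=\frac12\mathbb E|G|\ge c$. By the Paley–Zygmund inequality, $\mathbb P(G<-c_2)\ge c_2$ for some $c_2\in(0,c_1]$ that does not depend on $\mu$.

Flipping all token signs flips $V$, so $\mathbb EV=0$ at $\mu=0$. By continuity, some $\mu\in[0,\sigma/2]$ has $\mathbb EV=c_2\sigma/\sqrt N$. For this law,

$$
\mathcal L(f_+)-\mathcal L(f_-)=\frac{2c_2\epsilon\sigma}{3\sqrt N}\ge\frac{c\,\Gamma_*}{\sqrt{Nm\ln\Gamma_*}} .
$$

With probability at least $c_2$, we have $\sum_kV_k=\sigma\sqrt N(G+c_2)<0$, and ERM selects $f_+$. ∎

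### E.2. Proof of Proposition 5.3

Let $x_2,x_3$ be independent uniform signs. For $j\ge3$, let $x_{j+1}$ equal $x_{j-1}$ with probability $3/4$ and $-x_{j-1}$ otherwise, independently at each step. The tokens interleave two independent stationary Markov chains, so they are stationary and exponentially mixing. Consecutive tokens are independent, and hence $\mathcal L^{\rm bi}\ge\ln2$.

We build a previous-token head. Fix $\epsilon\in(0,1)$ with $2\gamma(1-\epsilon)/(1+\epsilon)>1$. Normalized random sign vectors provide unit vectors $p_0,\dots,p_m$ in dimension $O(\epsilon^{-2}\ln m)$ with $|\langle p_i,p_j\rangle|\le\epsilon$ for $i\ne j$. In orthonormal coordinates orthogonal to the all-ones vector, embed

$$
z_j^0=r\,(1-x_j^2,\ x_j,\ 1,\ p_j,\ p_{j-1},\ 0),\qquad r^2=d(1-\xi^2)/4 .
$$

In layer 1 use the logits

$$
S_{ji}=C_1\,\frac{2\langle p_{j-1},p_i\rangle-1+\epsilon}{1+\epsilon}\in[-C_1,C_1].
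$$

They are bilinear in the rows and can be realized with polylogarithmic weight norms. The logit of key $j-1$ exceeds every other by at least $2C_1(1-\epsilon)/(1+\epsilon)$. This key therefore receives mass $1-o(1)$, uniformly in $j\ge2$.

Copy the second coordinate of the head average into the last coordinate, and set all other block weights to zero. For $j\ge3$ this writes $r(x_{j-1}+o(1))$. The normalizations then multiply the row by $\varrho+o(1)$, where $\varrho>0$ depends only on $L$ and $\xi$.

For any fixed $M$, a linear token predictor can thus give the begin token the score $-M+o(1)$ and the tokens $\pm1$ the scores $\pm\frac12(\ln3)x_{j-1}+o(1)$. The scores are bounded, so the first two positions contribute $o(1)$ to the risk. The risk tends to

$$
\tfrac14\ln4+\tfrac34\ln\tfrac43+O(e^{-M}),
$$

which is below $\ln2-0.1$ for large $M$. ∎
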